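# The Limits of Envelope Methods: Sampling Requires Linearly Many Proximal Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Envelope methods sample from a density proportional to $e^{-f-g}$ using the gradient of $f$ and the proximal operator of $g$. In optimization, this access makes the cost independent of the convex function $g$. We prove that for sampling the worst-case cost is at least linear in the dimension $d$, even when $f=\frac12\|\cdot\|_2^2$. For a universal $c>0$, no algorithm making $cd$ exact proximal evaluations can beat the worst-case Wasserstein error of the MAP estimator by more than a constant factor. The algorithm may choose its step sizes and metrics adaptively. For Gaussian targets in total variation, the complexity is exactly of order $d$. The hard functions have curvature $e^{O(d)}$. The proof shows that an excess Fisher information on the cone of positive definite matrices cannot increase under a proximal query.

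## 1 Introduction

Bayesian inference in imaging and statistics requires expectations under distributions $\mathfrak p\propto e^{-f-g}$ on $\mathbb R^d$, where $d$ is large, $f$ is smooth and convex, and $g$ is convex but possibly non-smooth. The standard tool is a discretization of the overdamped Langevin diffusion, which needs a differentiable potential.

Envelope methods obtain such a potential from the proximal operator
$$P_{\gamma g}(z):=\arg\min_u\Big\{g(u)+\tfrac1{2\gamma}\|u-z\|_2^2\Big\}.$$
The Moreau–Yosida (MY) envelope was used in [2, 3, 4]. Eftekhari, Vargas and Zygalakis [1] used the forward-backward (FB) envelope [5], which preserves the maximum a posteriori (MAP) estimator. Their algorithm EULA accepts any admissible envelope and any schedule for $\gamma$. Related work includes proximal splitting [6], sharper error analysis [7], preconditioning [8] and rejection corrections [9].

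These guarantees involve quantitative properties of $g$, such as a Lipschitz constant, an inradius or a perimeter. Proximal gradient descent needs no such quantity. For sampling, independence from $g$ is available if one assumes a *restricted Gaussian oracle*, which draws from $e^{-g-\|\cdot-z\|_2^2/2\gamma}$ [10, 11]. It is natural to ask whether a better envelope or metric could achieve this with a few proximal evaluations.

The standard lower bounds do not answer the question. Gaussians of condition number $\kappa$ require $\tilde\Omega(\min\{\sqrt\kappa,d\})$ gradients [12], but only $O(\log\kappa\log d)$ proximal evaluations [17]. Well-conditioned smooth targets require superpolylogarithmically many gradients [14], and $d^{o(1)}$ gradients suffice [15]. The proximal lower bounds of [16] concern sums of functions, each with its own oracle. Here a single query can minimize the whole potential.

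**Contributions.** We prove a linear lower bound for every algorithm with proximal access. We know of no earlier bound of this order for such an oracle.

- With $cd$ queries, the worst-case error in the Wasserstein distance $\mathrm W_1$ is at least $\sqrt d/6$. Returning the MAP estimator already gives error at most $\sqrt d$. Estimating the mean is equally hard.
- For Gaussian targets, $\Theta(d)$ proximal queries are necessary and sufficient in total variation. At condition number $\kappa$, the lower bound is $\Omega(\min\{d,\log\kappa\})$.
- For a Gaussian truncated to a convex body, $\Omega(d/\log d)$ projections are necessary, even if they are accurate to $2^{-\mathrm{poly}(d)}$.

**Organization.** Section 2 defines the oracle model and Section 3 states the lower bounds. Section 4 states the central estimate, which concerns quadratic functions. Section 5 derives the first two lower bounds from it, and Section 6 proves it. The appendices contain the remaining proofs.

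## 2 Statement of the Problem

The target is
$$\mathfrak p(z)\propto e^{-F(z)},\qquad F:=f+g,\qquad f(z):=\tfrac12\|z\|_2^2,\qquad z\in\mathbb R^d.\tag{2.1}$$
This is the distribution that the restricted Gaussian oracle of $g$ returns at the origin with $\gamma=1$. Only $g$ is unknown.

**Assumption 2.1.** The function $g:\mathbb R^d\to\mathbb R$ is convex, and $\frac12\|z\|_2^2\le g(z)\le16^d\|z\|_2^2$ for all $z$.

The MAP estimator is then the origin. Since $F$ is $1$-strongly convex, $\mathbb E_{\mathfrak p}\|z\|_2^2\le d$ [19, Proposition 1]. Hence
$$\mathrm W_1(\delta_0,\mathfrak p)\le\sqrt d.\tag{2.2}$$

**Definition 2.2 (Samplers).** There are two kinds of query.

1. A *proximal query* consists of a matrix $A\succeq0$ and a vector $v$. It returns the minimizer $z$ of $g(u)+\frac12u^\top Au-v^\top u$, together with $g(z)$.
2. A *first-order query* consists of a point $z$. It returns $g(z)$ and $\partial g(z)$.

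A *sampler with $T$ queries* is a measurable randomized procedure that makes at most $T$ adaptively chosen queries and outputs a point $Z\in\mathbb R^d$. We write $\mathfrak q$ for the law of $Z$. Arithmetic is exact, and computation between queries is unrestricted.

**Remark 2.3 (Envelope methods).** The query $(I/\gamma,z/\gamma)$ returns $P_{\gamma g}(z)$. For (2.1), the gradients of the two envelopes are
$$\nabla F^{\rm MY}_\gamma(z)=z+\frac{z-P_{\gamma g}(z)}\gamma,\qquad \nabla F^{\rm FB}_\gamma(z)=\frac{1-\gamma}\gamma\Big(z-P_{\gamma g}\big((1-\gamma)z\big)\Big).$$
Thus $T$ iterations of EULA with either envelope form a sampler with $T$ queries. The definition also covers variable metrics, implicit steps on all of $F$, momentum and Metropolis corrections.

## 3 Envelope Methods and Their Limitation

There are universal constants $c>0$ and $d_0$ for which the following three theorems hold.

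**Theorem 3.1 (Linear lower bound).** Let $d\ge d_0$. For every sampler with $T\le cd$ queries, there is a function $g$ satisfying Assumption 2.1 such that
$$\mathrm W_1(\mathfrak q,\mathfrak p)\ge\frac{\sqrt d}6,\qquad \Pr\Big(\|Z-\mathbb E_{\mathfrak p}z\|_2\ge\frac{\sqrt d}3\Big)\ge0.45.$$

By (2.2), the first $cd$ queries improve the worst-case error of the MAP estimator by a factor of at most six. In particular, implementing a restricted Gaussian oracle takes linearly many proximal evaluations, even at this coarse accuracy.

**Theorem 3.2 (Gaussian targets).** Let $d_0\le n\le d$. For every sampler with $T\le cn$ queries, there is a function $g(z)=\frac12z^\top Mz$, with $I\preceq M\preceq16^nI$, such that $\|\mathfrak q-\mathfrak p\|_{\rm TV}\ge0.9$.

Since $d$ queries determine $M$, the case $n=d$ is optimal up to the constant. For smaller $n$, rational approximation of the inverse square root [17] gives a sampler with $O(n\log d)$ queries.

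The third result treats a pure constraint, as in [1, 4]. A *$\delta$-projection oracle* for a convex body $\mathrm K$ returns a point within distance $\delta$ of the Euclidean projection onto $\mathrm K$.

**Theorem 3.3 (Convex bodies).** Let $d\ge d_0$ and $0<\delta\le1/100$. Consider an algorithm that makes at most
$$\frac{cd}{\log d+\log\log(1/\delta)}$$
calls to a $\delta$-projection oracle. There is a convex body with $\mathrm B(0,4^{-d})\subset\mathrm K\subset\mathrm B(0,\sqrt d)$, and a $\delta$-projection oracle for it, such that $\mathrm W_1(\mathfrak q,\mathfrak p)\ge\sqrt d/6$. Here $\mathfrak p$ is the standard Gaussian restricted to $\mathrm K$.

**Remark 3.4 (Scope).** The hard instances span exponentially different length scales. This has no effect on the complexity of proximal optimization, and it is unavoidable in Theorem 3.2 if the bound is to be nearly linear. We do not claim a linear bound for polynomially conditioned $g$, or a matching upper bound for every $g$ in Assumption 2.1. The constant $c$ is very small and has not been optimized.

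## 4 Proximal Queries to a Quadratic

Let $H$ be an unknown positive definite $n\times n$ matrix. A *linear query* is one of the following:

- a *solve* $(A,v)$, with $A\succeq0$, which returns $w=(H+A)^{-1}v$;
- a *product* at a vector $w$, which returns $Hw$.

In both cases the pair $(w,Hw)$ becomes known. The *explored subspace* $W$ is the span of all these vectors $w$.

Suppose that $H=\sum_i\lambda_iu_iu_i^\top$ has simple spectrum. Define the whitened coordinates and the *flatness* of $x\in\mathbb R^n$ by
$$\zeta(x):=\big(\sqrt{\lambda_i}\,\langle u_i,x\rangle\big)_{i\le n},\qquad \mathrm{fl}(x):=\frac{\|\zeta(x)\|_1}{\sqrt n\,\|\zeta(x)\|_2},\qquad \mathrm{fl}(0):=0.\tag{4.1}$$
A sample from $\mathrm{Normal}(0,H^{-1})$ has flatness close to $\sqrt{2/\pi}$. We draw $H$ from the following density with respect to Lebesgue measure on the positive definite cone:
$$\rho_0(H)\propto\prod_{k=0}^n\det(H+\nu_kI)^{-1},\qquad\nu_k:=2^{2n+k}.\tag{4.2}$$

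**Theorem 4.1 (The explored subspace contains no flat vector).** The density (4.2) is normalizable, and $2^nI\preceq H\preceq16^nI$ with probability at least $1-32n2^{-n}$. Every adaptive randomized algorithm with $T$ linear queries, where $1\le T<n$, satisfies
$$\mathbb E\sup_{x\in W}\mathrm{fl}(x)^2\le60\,(T/n)^{1/4}.$$

By Markov's inequality, there is a universal $c_1>0$ such that, for large $n$ and $T\le c_1n$, the event
$$\mathcal G:=\Big\{2^nI\preceq H\preceq16^nI,\ \ \sup_{x\in W}\mathrm{fl}(x)\le\tfrac15\Big\}\tag{4.3}$$
has probability at least $0.95$.

## 5 Hiding the Mean from the Proximal Operator

Write $z=(x,y)\in\mathbb R^n\times\mathbb R^{d-n}$ and set
$$g_0(z):=\tfrac12x^\top Hx+\tfrac12\|y\|_2^2.$$
Each query to $g_0$ can be answered with one linear query, and the $x$-part of the point involved then lies in $W$. A first-order query is a product. For a proximal query, eliminating $y$ leaves a solve with the known matrix
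$$A_{xx}-A_{xy}(I+A_{yy})^{-1}A_{yx}\succeq0.$$

**Proof of Theorem 3.2.** Run the sampler on $g_0$ and append a product at the $x$-part of its output. By (4.3), there is a fixed $H$ with $2^nI\preceq H\preceq16^nI$ for which this $x$-part has flatness at most $1/5$ with probability at least $0.95$.

Under $\mathfrak p$, the coordinates of $\zeta(x)$ are independent centered Gaussians with variances $\lambda_i/(1+\lambda_i)\in[\frac12,1]$. By the law of large numbers, $\mathfrak p(\mathrm{fl}(x)\le1/5)\to0$, uniformly in $H$. ∎

For Theorem 3.1, take $n=d-1$, so that $y$ is a scalar. We modify $g_0$ only where $x$ is flat. For $s\in\{-1,+1\}$, define
$$N(x):=\frac{4\|\zeta(x)\|_1}{\sqrt n},\qquad \psi_s(z):=\frac12\Big(N(x)-\frac{sy}2\Big)_+^2,\qquad g_s:=\max\{g_0,\psi_s\}.\tag{5.1}$$
The functions $g_s$ are convex. The Cauchy–Schwarz inequality gives
$$\psi_s(z)\le\Big(16\,\mathrm{fl}(x)^2+\tfrac14\Big)g_0(z).\tag{5.2}$$
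In particular, $g_s$ satisfies Assumption 2.1 whenever $I\preceq H\preceq16^nI$. Moreover,
$$\mathrm{fl}(x)\le0.21\text{ and }z\ne0\quad\Longrightarrow\quad g_s=g_0\text{ in a neighborhood of }z.\tag{5.3}$$

A large value of $sy$ leaves more volume for $x$. This moves the mass of the target far from the MAP estimator, as the next lemma records. Its proof is in Appendix A.

**Lemma 5.1 (Location of the mass).** Let $\mathfrak p_s$ be either the target (2.1) with $g=g_s$, or the standard Gaussian restricted to $\mathrm K_s:=\{g_s\le2n/5\}$. As $n\to\infty$, $sy/\sqrt n\to1/\sqrt5$ in $\mathfrak p_s$-probability, uniformly over $H\succeq2^nI$.

**Proof of Theorem 3.1.** Run the sampler on $g_0$, and let $Y$ be the last coordinate of its output. On the event $\mathcal G$, every answer is also the correct answer for both $g_{+1}$ and $g_{-1}$.

- For a proximal query, $g_s\ge g_0$ everywhere, with equality at the returned minimizer.
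- For a first-order query at $z\ne0$, apply (5.3). At the origin, all three functions have value $0$ and subdifferential $\{0\}$.

On $\mathcal G$, the three runs with the same random seed therefore have the same output.

For one of the two signs, $\Pr(\mathcal G\cap\{sY\le0\})\ge0.475$. Hence there is a fixed $H$, with $2^nI\preceq H\preceq16^nI$, such that the sampler run on $g_s$ outputs $sY\le0$ with probability at least $0.475$.

Apply the $1$-Lipschitz test function $\min\{(sy)_+,0.4\sqrt d\}$. Since $0.4<1/\sqrt5$, Lemma 5.1 gives
$$\mathrm W_1(\mathfrak q,\mathfrak p_s)\ge0.4\sqrt d\,(0.475-o(1))\ge\sqrt d/6.$$
Finally, Lemma 5.1 and $\mathbb E_{\mathfrak p_s}y^2\le d$ imply $\mathbb E_{\mathfrak p_s}[sy]\ge\sqrt d/3$ for large $d$. This proves the claim about the mean. ∎

Theorem 3.3 is proved from the same construction in Appendix B.

## 6 Proof of Theorem 4.1 (No Flat Vectors)

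We follow the conditional law of the unexplored Schur complement of $H$, as in the Wishart lower bounds of [12, 13]. In those works the conditional law is again Wishart. A solve destroys this property, so we control the conditional law through its Fisher information.

By conditioning on the random seed, we may assume that the algorithm is deterministic. Let $W_t$ be the explored subspace after $t$ queries. A solve returns a vector in $W_t$ exactly when $v\in(H+A)W_t$, and then its answer is already known. The same is true of a product at a vector in $W_t$. Replacing such queries by products outside $W_t$, we may assume that $\dim W_t=t$ for $t\le T$.

Let $\mathcal H_t$ be the set of positive definite matrices that agree with $H$ on $W_t$. It is an open subset of an affine space.

**Lemma 6.1 (Conditional law).** Given the first $t$ answers, $H$ has density
$$\rho_t(H)\propto\rho_0(H)\prod_j\det(H+A_j)$$
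with respect to Lebesgue measure on $\mathcal H_t$. The product runs over the solves among the first $t$ queries.

The proof is in Appendix C. Write $\mathbb E_t$ for expectation under $\rho_t$.

Fix $t$ and put $m:=n-t$. Let $\Pi$ be the orthogonal projector onto $(H^{1/2}W_t)^\perp$. The tangent vectors of $\mathcal H_t$ are the symmetric matrices $E$ that vanish on $W_t$. Equivalently,
$$\widehat E:=H^{-1/2}EH^{-1/2}\quad\text{satisfies}\quad\widehat E=\Pi\widehat E\Pi.$$
For $A\succeq0$, define
$$R_A:=\Pi H^{1/2}(H+A)^{-1}H^{1/2}\Pi,\qquad h_A:=\operatorname{tr}R_A,\qquad V_A:=H^{1/2}R_AH^{1/2}.\tag{6.1}$$
Then $0\preceq R_A\preceq R_0=\Pi$, and $V_A$ is a tangent vector field with $\widehat V_A=R_A$.

Since $\partial_E\log\det(H+A)=\operatorname{tr}(R_A\widehat E)$, Lemma 6.1 gives
$$\partial_E\log\rho_t=-\operatorname{tr}(\Gamma_t\widehat E),\qquad\Gamma_t:=\sum_{k=0}^nR_{\nu_kI}-\sum_jR_{A_j}.\tag{6.2}$$
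All matrices in this formula use the projector at time $t$. The next lemma is an identity of Stein–Haff type [18]. It is proved in Appendix D.

**Lemma 6.2 (Integration by parts).** Let $V$ be a smooth tangent field on $\mathcal H_t$ such that $\widehat V$ and $\operatorname{div}V$ are bounded. Then
$$\mathbb E_t\operatorname{tr}(\Gamma_t\widehat V)=\mathbb E_t\operatorname{div}V.\tag{6.3}$$
Moreover, for fixed $A\succeq0$,
$$\partial_Eh_A=\operatorname{tr}\big((R_A-R_A^2)\widehat E\big),\qquad\operatorname{div}V_A=(m+1)h_A-\tfrac12h_A^2-\tfrac12\operatorname{tr}R_A^2.\tag{6.4}$$

In particular, $\operatorname{div}V_0=m(m+1)/2$. Define the *excess information*
$$J_t:=\mathbb E\operatorname{tr}\Gamma_t^2-\sum_{j=1}^{n-t}j^2.\tag{6.5}$$
The subtracted term is suggested by the classical value of the bottom of the Laplace spectrum on the positive definite cone. The proof does not use that result.

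**Lemma 6.3 (Initial excess).** The first sentence of Theorem 4.1 holds, and $J_0\le24n$.

This is proved in Appendix E. The main step is the following.

**Proposition 6.4 (Monotonicity).** For $0\le t<T$, we have $J_{t+1}\le J_t$.

*Proof.* Condition on the first $t$ answers, which determine the next query. Let $R:=R_A$ if it is a solve with matrix $A$, and $R:=0$ if it is a product. Put
$$h:=\operatorname{tr}R,\qquad q:=\operatorname{tr}(R-R^2),\qquad\varphi:=m-h,\qquad G:=\Gamma_t-R.$$
The next projector is $\Pi'=\Pi-\eta\eta^\top$ for a unit vector $\eta$ in the range of $\Pi$. By (6.2), $\Gamma_{t+1}=\Pi'G\Pi'$. With $\beta:=\eta^\top G\eta$, we obtain
$$\operatorname{tr}\Gamma_{t+1}=\operatorname{tr}\Gamma_t-h-\beta,\qquad\operatorname{tr}\Gamma_{t+1}^2=\operatorname{tr}G^2-2\|G\eta\|_2^2+\beta^2\le\operatorname{tr}G^2-\beta^2.\tag{6.6}$$

Lemma 6.2 gives $\mathbb E_t\operatorname{tr}(\Gamma_tR)=\mathbb E_t[(m+\frac12)h-\frac12h^2+\frac12q]$. Expanding $\operatorname{tr}G^2$ then yields
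$$\mathbb E_t\operatorname{tr}G^2=\mathbb E_t\big[\operatorname{tr}\Gamma_t^2+\varphi^2-2q\big]-m^2.\tag{6.7}$$

It remains to bound $\beta^2$ from below. Apply (6.3) to the field $\varphi V_0$. By (6.4), $\partial_{V_0}\varphi=-q$, so
$$\mathbb E_t\Big[\varphi\Big(\operatorname{tr}\Gamma_t-\frac{m(m+1)}2\Big)\Big]=-\mathbb E_tq.$$
Now restrict the *same function* $\varphi$ to $\mathcal H_{t+1}$, and apply (6.3) there to the field $\varphi H^{1/2}\Pi'H^{1/2}$. This gives
$$\mathbb E_{t+1}\Big[\varphi\Big(\operatorname{tr}\Gamma_{t+1}-\frac{m(m-1)}2\Big)\Big]=-\mathbb E_{t+1}\operatorname{tr}\big((R-R^2)\Pi'\big)\le0.$$
Average the second relation over the new answer and subtract it from the first. By (6.6), the result is $\mathbb E_t[\varphi(\beta-\varphi)]\ge-\mathbb E_tq$. Since $\beta^2\ge\varphi^2+2\varphi(\beta-\varphi)$,
$$\mathbb E_t\beta^2\ge\mathbb E_t[\varphi^2-2q].\tag{6.8}$$
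Combining (6.6)–(6.8) gives $\mathbb E_t\operatorname{tr}\Gamma_{t+1}^2\le\mathbb E_t\operatorname{tr}\Gamma_t^2-m^2$, which is the claim. ∎

Thus $J_T\le24n$. We now show that this forces $\Pi$ to be close to a banded matrix in the eigenbasis of $H$. From here on, $t=T$ and $m=n-T$.

For fixed $H$, the function $\nu\mapsto h_{\nu I}$ decreases from $m$ to $0$ and has strictly negative derivative. For $a\in(0,m)$, let $\nu(a)=\nu(a,H)$ be the solution of $h_{\nu I}=a$. It is smooth in $H$. Define
$$R^a:=R_{\nu(a)I},\qquad B:=\int_0^mR^a\,\mathrm da,\qquad\Delta:=\frac{m^3}3-\operatorname{tr}B^2.\tag{6.9}$$

**Lemma 6.5 (Small defect).** We have $\mathbb E\Delta\le25n$.

*Proof.* Fix $a$ and consider the field $H\mapsto V_{\nu(a,H)I}(H)$. Its divergence is the expression (6.4), plus a term from the dependence of $\nu$ on $H$. Implicit differentiation gives $\partial_E\nu=-\partial_Eh_{\nu I}/\partial_\nu h_{\nu I}$. The extra term is this derivative in the direction $E=\partial_\nu V_{\nu I}$, namely
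$$-\frac{\operatorname{tr}\big((R^a-(R^a)^2)\,\partial_\nu R_{\nu I}\big)}{\operatorname{tr}\partial_\nu R_{\nu I}}.$$
It lies in $[-\frac14,0]$, because $\partial_\nu R_{\nu I}\preceq0$ and $0\preceq R^a-(R^a)^2\preceq\frac14I$. Hence (6.3) applies. Using $\operatorname{tr}(R^a)^2\le a$, we find
$$\mathbb E\operatorname{tr}(\Gamma_TR^a)\ge\big(m+\tfrac12\big)a-\tfrac12a^2-\tfrac14.$$
Integrate over $a$ and use $\mathbb E\operatorname{tr}\Gamma_T=m(m+1)/2$. With $B':=B+\frac12\Pi$, we get
$$\mathbb E\operatorname{tr}(\Gamma_TB')\ge\frac{m^3}3+\frac{m^2}2.$$
Since $\operatorname{tr}B=m^2/2$, we also have
$$\operatorname{tr}B'^2=\frac{m^3}3+\frac{m^2}2+\frac m4-\Delta,\qquad \mathbb E\operatorname{tr}\Gamma_T^2=\frac{m^3}3+\frac{m^2}2+\frac m6+J_T.$$
Therefore $0\le\mathbb E\operatorname{tr}(\Gamma_T-B')^2\le J_T+\frac5{12}m-\mathbb E\Delta$. ∎

To interpret $\Delta$, fix $H$ and write matrices in its eigenbasis. Each function
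$$p_i(a):=\frac{\lambda_i}{\lambda_i+\nu(a)}$$
is a distribution function on $(0,m)$. Let $\tau_i$ and $\tau_i'$, for $i\le n$, be independent auxiliary variables with distribution function $p_i$. Set $\delta_{ij}:=\mathbb E_\tau(\tau_i-\tau_j')^2$.

The identity $\operatorname{tr}R^a=a$ says that
$$\sum_i\Pi_{ii}\,\mathrm{Law}(\tau_i)=\text{Lebesgue measure on }(0,m).\tag{6.10}$$
Since $m^3/3=2\iint_{a<b}a\,\mathrm da\,\mathrm db$, we also have
$$\begin{aligned}\Delta&=2\iint_{a<b}\operatorname{tr}\big(R^a(\Pi-R^b)\big)\,\mathrm da\,\mathrm db\\&=2\sum_{i,j}\Pi_{ij}^2\iint_{a<b}p_i(a)\big(1-p_j(b)\big)\,\mathrm da\,\mathrm db\\&=\sum_{i,j}\Pi_{ij}^2\,\mathbb E_\tau(\tau_j'-\tau_i)_+^2=\frac12\sum_{i,j}\Pi_{ij}^2\,\delta_{ij}.\end{aligned}\tag{6.11}$$

Let $\mathcal I:=\{i:\Pi_{ii}\ge\frac12\}$. The projector $I-\Pi$ has rank $T$. Hence at most $2T$ indices lie outside $\mathcal I$, and $\sum_{i\ne j}\Pi_{ij}^2\le T$.

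For $\ell>0$, Jensen's inequality and (6.10) give
$$\sum_{i,j\in\mathcal I}\frac1{\ell^2+\delta_{ij}}\le4\int_0^m\!\!\int_0^m\frac{\mathrm da\,\mathrm db}{\ell^2+(a-b)^2}\le\frac{4\pi n}\ell.$$
By the Cauchy–Schwarz inequality and (6.11),
$$\Theta:=\sum_{\substack{i,j\in\mathcal I\\i\ne j}}|\Pi_{ij}|\le\sqrt{(\ell^2T+2\Delta)\,\frac{4\pi n}\ell}.$$
Choose $\ell^2=n/T$. Lemma 6.5 then gives $\mathbb E\Theta\le26\,n\,(T/n)^{1/4}$.

Finally, take $x\in W_T$ such that $\zeta:=\zeta(x)$ is a unit vector. Then $\zeta$ lies in the range of $I-\Pi$. Let $\sigma_i:=\operatorname{sign}\zeta_i$ for $i\in\mathcal I$, and $\sigma_i:=0$ otherwise. We have
$$\Big(\sum_{i\in\mathcal I}|\zeta_i|\Big)^2=\langle\sigma,\zeta\rangle^2\le\sigma^\top(I-\Pi)\sigma\le T+\Theta,\qquad\Big(\sum_{i\notin\mathcal I}|\zeta_i|\Big)^2\le2T.$$
Thus $\|\zeta\|_1^2\le6T+2\Theta$ for all such $x$ simultaneously. Dividing by $n$ and taking expectations completes the proof of Theorem 4.1. ∎

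## Appendix A. Proof of Lemma 5.1

By symmetry, take $s=1$. Work in the coordinates $(\zeta,y)$ and consider the reference law
$$\mathfrak r\propto\exp\Big(-\tfrac12(N-y/2)_+^2-\tfrac12y^2\Big),$$
which does not depend on $H$. Under $\mathfrak r$, the pair $(u,v):=(N,y)/\sqrt n$ has density proportional to $u^{-1}e^{n\Phi(u,v)}$ on $\{u>0\}$, where
$$\Phi(u,v):=\log u-\tfrac12(u-v/2)_+^2-\tfrac12v^2.$$
The function $\Phi$ is strictly concave, and its gradient vanishes at $(\sqrt5/2,1/\sqrt5)$. By Laplace's method, $(u,v)$ converges to this point in probability.

The direction $\zeta/\|\zeta\|_1$ has the law of a normalized vector of independent Laplace variables. Hence $n\|\zeta\|_2^2/\|\zeta\|_1^2\to2$, and so $\|\zeta\|_2^2/n\to5/32$. It follows that, in $\mathfrak r$-probability,
$$\frac{2g_0}n\to\frac5{32}+\frac15<\frac45,\qquad\frac{2\psi_1}n\to\frac45,\qquad\|x\|_2^2\le2^{-n}\|\zeta\|_2^2\to0.\tag{A.1}$$
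The first target is $\mathfrak r$ reweighted by $\exp(-\frac12\|x\|_2^2-(g_1-\psi_1))$. This weight is at most $1$ and tends to $1$ in probability, uniformly in $H$. Hence $\|\mathfrak p_1-\mathfrak r\|_{\rm TV}\to0$.

For the truncated Gaussian, let $\mathfrak r$ instead have density proportional to $e^{-y^2/2}$ on $\{\psi_1\le2n/5\}$. The density of $(u,v)$ is now proportional to $u^{n-1}e^{-nv^2/2}$ on $\{0<u\le2/\sqrt5+v/2\}$. It concentrates at the same point, so (A.1) still holds. The weight is now $e^{-\|x\|_2^2/2}\mathbf 1\{g_0\le2n/5\}$, and the same conclusion follows. ∎

## Appendix B. Proof of Theorem 3.3

Take $n=d-1$ and the bodies $\mathrm K_s$ of Lemma 5.1. When $I\preceq H\preceq16^nI$, Assumption 2.1 for $g_s$ gives the stated radii. Both bodies lie in the ellipsoid
$$\mathcal E:=\{z:z^\top Mz\le r^2\},\qquad M:=H\oplus1,\qquad r^2:=4n/5.$$

We first approximate the projection $w^*$ of a point $v$ onto $\mathcal E$ by linear queries. One product decides whether $v\in\mathcal E$, in which case we return $v$.

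Otherwise, $w^*=w(\lambda^*)$, where $w(\lambda):=(I+\lambda M)^{-1}v$ and $\lambda^*>0$ solves $w(\lambda)^\top Mw(\lambda)=r^2$. Let $\mu_i$ be the eigenvalues of $M$, and let $v_i$ be the corresponding coordinates of $v$. In the variable $\theta:=\lambda+16^{-d}$, the equation reads
$$e(\theta):=\sum_i\frac{v_i^2/\mu_i}{(\theta+a_i)^2}=r^2,\qquad a_i:=\mu_i^{-1}-16^{-d}\ge0.$$
Evaluating $w$, $e$ and $e'$ takes $O(1)$ linear queries.

One solve gives $b:=\sqrt{v^\top M^{-1}v}/r$, and $\lambda^*\in[(b-1)_+,b]$. The root $\theta^*$ therefore lies in a known interval whose endpoints have ratio at most $1+16^d$. Bisection in $\log\theta$ finds $\theta_0$ with $\theta_0\le\theta^*\le1.1\,\theta_0$ in $O(\log d)$ steps.

The function $e$ is decreasing and convex, $e''$ is decreasing, and $e''(\theta)\le3|e'(\theta)|/\theta$. Newton's iterates $\theta_j$ thus increase to $\theta^*$, and $\epsilon_j:=(\theta^*-\theta_j)/\theta_0$ satisfies $\epsilon_{j+1}\le\frac32\epsilon_j^2$.

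After $O(\log d+\log\log(1/\delta))$ linear queries in total, we obtain a point $w$ whose coordinates in the eigenbasis of $M$ agree with those of $w^*$ up to a factor $1+\delta/\sqrt d$. In particular, $\|w-w^*\|_2\le\delta$. If $H$ is outside the stated range, we stop after the same number of queries.

Run the given algorithm with these answers. For small enough $c$, the total number of linear queries is at most $c_1n$. On $\mathcal G$, the $x$-part of each answer has flatness at most $1/5$, so that of $w^*$ has flatness at most $0.21$. By (5.3), $w^*\in\mathrm K_s$. Since $\mathrm K_s\subset\mathcal E$, the point $w^*$ is also the projection onto $\mathrm K_s$, for both signs.

Define the oracle for $\mathrm K_s$ to return the simulated answer when it is $\delta$-accurate, and the exact projection otherwise. On $\mathcal G$, the runs for the two signs coincide. The conclusion follows from Lemma 5.1 exactly as in the proof of Theorem 3.1. ∎

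## Appendix C. Proof of Lemma 6.1

We use induction on $t$. A product observes a linear function of $H$, so it only restricts the density to $\mathcal H_{t+1}$.

Consider a solve $w=(H+A)^{-1}v$. Let the columns of $Q$ and $U$ be orthonormal bases of $W_t$ and $W_t^\perp$. The matrix $Q^\top(H+A)$ is known. Hence the equation $Q^\top(H+A)w=Q^\top v$ determines $w$ from $w':=U^\top w$. Also $w'\ne0$, because the query is not redundant.

Write a tangent vector as $E=UE'U^\top$, with $E'$ symmetric. Then
$$\partial_Ew'=-\big[U^\top(H+A)^{-1}U\big]E'w'.$$
The map $E'\mapsto E'w'$ is surjective, and its normal Jacobian depends only on $w'$. By the Schur complement formula,
$$\det\big[U^\top(H+A)^{-1}U\big]=\frac{\det\big(Q^\top(H+A)Q\big)}{\det(H+A)},$$
and the numerator is constant on $\mathcal H_t$.

The normal Jacobian of $H\mapsto w'$ is therefore a positive function of $w'$ divided by $\det(H+A)$. Its fibers are the sets $\mathcal H_{t+1}$. By the coarea formula, the conditional density on a fiber is proportional to $\rho_t(H)\det(H+A)$. ∎

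## Appendix D. Proof of Lemma 6.2

With $Q$ as in Appendix C, put
$$S:=H^{1/2}\Pi H^{1/2}=H-HQ(Q^\top HQ)^{-1}Q^\top H.$$
The matrix $H-S$ is constant on $\mathcal H_t$, and $S$ ranges over all positive definite forms on $W_t^\perp$.

If $\widehat V$ is bounded, then $-CS\preceq V\preceq CS$ for some $C$. Along the flow $\phi_u$ of $V$, the matrix $S$ stays between $e^{-C|u|}$ and $e^{C|u|}$ times its initial value. The flow is therefore complete, and
$$\int_{\mathcal H_t}\rho_t(\phi_uH)\det D\phi_u(H)\,\mathrm dH=1\qquad\text{for all }u\in\mathbb R.$$
The logarithmic derivative of the integrand in $u$ is $\operatorname{div}V-\operatorname{tr}(\Gamma_t\widehat V)$, evaluated at $\phi_uH$. This is bounded. Differentiating at $u=0$ by dominated convergence proves (6.3).

For (6.4), note that $h_A=\operatorname{tr}(S(H+A)^{-1})$ and $V_A=S(H+A)^{-1}S$, while $\partial_ES=E$. Differentiation gives the formula for $\partial_Eh_A$, and also
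$$\widehat{\partial_EV_A}=\widehat ER_A+R_A\widehat E-R_A\widehat ER_A.$$
The divergence is the trace of this linear map of $\widehat E$. If $r_1,\dots,r_m$ are the eigenvalues of $R_A$ on the range of $\Pi$, this trace is
$$\sum_{i\le j}(r_i+r_j-r_ir_j)=(m+1)h_A-\tfrac12h_A^2-\tfrac12\operatorname{tr}R_A^2.\qquad∎$$

## Appendix E. Proof of Lemma 6.3

**Normalization.** In eigenvalue coordinates, Lebesgue measure contributes the factor $\prod_{i<j}|\lambda_i-\lambda_j|\le\prod_i(1+\lambda_i)^{n-1}$. The unnormalized eigenvalue density is therefore at most $\prod_i(1+\lambda_i)^{-2}$, which is integrable.

**Spectral range.** At $t=0$ we have $\Pi=I$. Write $P_k:=H(H+\nu_kI)^{-1}$, so that $\Gamma_0=\sum_{k=0}^nP_k$. Apply Lemma 6.2 with $A=16^nI$ and rearrange:
$$\tfrac12\mathbb E\big[h_A^2+\operatorname{tr}R_A^2\big]=\mathbb E\sum_{k=0}^n\operatorname{tr}\big((I-P_k)R_A\big)\le n\sum_{k=0}^n\frac{\nu_k}{16^n}\le2n2^{-n}.$$
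If $\lambda_{\max}(H)\ge16^n$, then $h_A\ge\frac12$. This event therefore has probability at most $16n2^{-n}$.

The map $H\mapsto2^{5n}H^{-1}$ has Jacobian proportional to $(\det H)^{-(n+1)}$ and preserves $\rho_0$. Hence the same bound holds for the event $\lambda_{\min}(H)\le2^n$.

**Excess information.** Put $b_k:=\operatorname{tr}P_k$ and, for $k\le l$, $\varepsilon_{kl}:=\operatorname{tr}((I-P_k)P_l)$. Lemma 6.2 and direct expansion give, respectively,
$$\mathbb E\operatorname{tr}\Gamma_0^2=\mathbb E\sum_{l=0}^n\Big[\big(n+\tfrac12\big)b_l-\tfrac12b_l^2+\tfrac12\varepsilon_{ll}\Big],$$
$$\operatorname{tr}\Gamma_0^2=\sum_{l=0}^n\big[(2l+1)b_l-\varepsilon_{ll}\big]-2\sum_{k<l}\varepsilon_{kl}.$$
Subtract the expectation of the second identity from twice the first:
$$\mathbb E\operatorname{tr}\Gamma_0^2=\mathbb E\sum_{l=0}^n\big[2(n-l)b_l-b_l^2\big]+2\,\mathbb E\sum_{k\le l}\varepsilon_{kl}\le\sum_{j=1}^nj^2+2\,\mathbb E\sum_{k\le l}\varepsilon_{kl}.$$
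An eigenvalue $\lambda$ contributes at most
$$\sum_{k\le l}\min\{1,\nu_k/\lambda\}\,\min\{1,\lambda/\nu_l\}$$
to the last sum. Split the pairs according to whether $\nu_l\le\lambda$, $\nu_k\le\lambda<\nu_l$, or $\lambda<\nu_k$. Since $\nu_{k+1}=2\nu_k$, each part is at most $4$. Summing over the $n$ eigenvalues gives $J_0\le24n$. ∎
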